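\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\calT}{\mathcal T}
\newcommand{\calN}{\mathcal N}
\newcommand{\PP}{\mathbb P}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\pr}{pr}

\begin{document}

\title{From Simple to Efficient Estimation in Randomized Trials and Other Convex Models:\\ A Converse to the Convolution Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In a randomized trial with one-sided noncompliance, Tang, Ma and Zhao showed that a simple weighting estimator of a complier effect can be made efficient with no condition on nuisance convergence rates. Their argument uses the explicit form of the estimand. We show that the phenomenon holds for arbitrary differentiable estimands in arbitrary convex models. Suppose that some regular estimator is available. It need not be asymptotically linear, and its limit law can be anything. Using it as a black box, we construct estimators that come arbitrarily close to the semiparametric efficiency bound, simultaneously at all internal points of the model. If the given estimator converges in law uniformly, the bound is attained. The construction needs no nuisance estimates, no further smoothness, and no formula for the estimand or its influence function. Two examples show that attainment can fail without uniformity, and that it can fail without convexity.
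\end{abstract}

\section{Introduction}\label{sec:intro}

In a randomized controlled trial (RCT), the investigator knows how treatment was assigned, even when subjects do not comply. Effects among compliers (Imbens and Angrist, 1994) can therefore be estimated by weighting, with no model for the outcomes. Tang, Ma and Zhao (2025) gave such a \emph{simple} estimator for the complier general causal effect (CGCE), a family of estimands that includes average and quantile effects. They then projected its influence function onto the tangent space. The resulting estimator is efficient as soon as its nuisance functions are estimated consistently, at any rate. In their problem, efficiency costs no more smoothness than valid inference does.

How far does this extend? The convolution theorem (H\'ajek, 1970) says that the limit law of a regular estimator is the efficient normal law plus independent noise. It does not say that the noise can be removed. In smooth parametric models, Le Cam's one-step method removes it. In infinite-dimensional models, Ritov and Bickel (1990) found estimands that have a finite efficiency bound but cannot be estimated at any polynomial rate. For those estimands no estimator is regular throughout the model, so the convolution theorem says nothing. This leaves the case in which a regular estimator does exist, and one wants to know whether the bound can be reached under the same assumptions.

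The general results in the literature work with a formula for the efficient influence function. Schick (1986) and Klaassen (1987) reduce efficient estimation to estimating that function consistently and with bias $o(n^{-1/2})$. The bias condition is automatic when the likelihood is affine in the nuisance parameter (Bickel, 1982; van der Vaart, 1998, Section 25.8); see Ying (2024) for a related role of convexity. Otherwise it is usually secured by rate assumptions (Chernozhukov et al., 2018), also when the influence function is computed numerically (Carone et al., 2019). Recent work determines the necessary rates for particular estimands (Balakrishnan et al., 2023; Jin and Syrgkanis, 2025; Gu et al., 2026; Gu, 2026). Inefficient estimators that are not asymptotically linear have been repaired one at a time. Examples are matching (Abadie and Imbens, 2006; Lin et al., 2023) and nearest neighbor entropy estimation (Berrett et al., 2019).

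In this paper, we prove a converse to the convolution theorem for convex models, which include RCTs with noncompliance. For any differentiable estimand, any regular estimator can be turned into one that is arbitrarily close to efficient at every internal point of the model. If the given estimator converges in law uniformly, the new one is exactly efficient (Theorem~\ref{th:main} and Corollary~\ref{cor:main}). An efficient estimator is itself regular, so some such starting point is necessary. We know of no earlier result that removes the convolution noise for general estimands in infinite-dimensional models.

The construction has two stages. First, we average a bounded transform of the simple estimator over subsamples, which makes it approximately linear. Second, we estimate the linear part and subtract a control variate whose mean is nearly zero throughout the model. The tools are classical. That subsample averaging suppresses nonlinear terms follows from Hoeffding (1948), and was emphasized by Friedman and Hall (2007). We estimate the limit law as in Politis and Romano (1994). The idea of reading an influence function off an estimator is in Klaassen (1987), and our duality argument is of the kind used by Donoho (1994) for linear functionals. The new step links these tools. Regularity constrains the linear part only on a neighborhood of radius about $n^{-1/2}$, and we show that convexity turns this local constraint into a control variate valid on the whole model. No pilot estimate has to locate that neighborhood, which is why no nuisance rate is needed.

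The paper is organized as follows. Section~\ref{sec:setup} gives the model and assumptions. Section~\ref{sec:simple} linearizes the simple estimator. Section~\ref{sec:eff} constructs the efficient estimator, specializes it to RCTs, and gives the two counterexamples. Section~\ref{sec:disc} discusses limitations. All proofs are in the Supplement.

\section{Problem Setup}\label{sec:setup}

\subsection{Trials with noncompliance as convex models}\label{sec:trial}

In an RCT with one-sided noncompliance, we observe $O=(X,Z,T,Y)$. Here $X$ is a covariate, $Z$ is the assignment, and $T=ZW$ is the treatment received, where $W$ indicates a complier. The outcome is $Y=TY_1+(1-T)Y_0$. Given $X$, the assignment is independent of $(W,Y_1,Y_0)$, and $p(x)=\pr(Z=1\mid X=x)\in(0,1)$ is known.

Let $a_1,a_2,a_3$ be the joint densities of $(X,Y_1,W=1)$, $(X,Y_0,W=0)$ and $(X,Y_0,W=1)$. The likelihood of Tang et al.\ (2025) can be written as
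\[
\{p(x)a_1(x,y)\}^{zt}\,\{p(x)a_2(x,y)\}^{z(1-t)}\,
\big[\{1-p(x)\}\{a_2(x,y)+a_3(x,y)\}\big]^{1-z}.
\]
It is linear in $(a_1,a_2,a_3)$, which ranges over a convex set. Hence the set of observed laws is convex. It stays convex if we bound the $a_j$, place them in H\"older or Sobolev balls, or fix covariate margins or the compliance rate. Trials with two-sided noncompliance are convex for the same reason. So are observational studies whose restrictions are convex conditions on the joint density of $O$.

\subsection{Assumptions and notation}

From now on, $O_1,\dots,O_n$ are independent with law $P\in\M$ on a standard Borel space. The estimand is any map $\tau:\M\to\mathbb R$; vectors are handled coordinatewise. We write $Pf=\int f\,dP$, and use $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\sd(\cdot)$ for the norm, inner product and standard deviation in $L_2(P)$. Let
\[
H_P=\{h\in L_2(P):(1+h)P\in\M\}.
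\]

\begin{assumption}\label{as:convex}
The model $\M$ is convex.
\end{assumption}

The tangent space $\calT$ is the closed linear span of $H_P$. We call $P$ an \emph{internal point} if, for some $c>0$ that may depend on $P$,
\begin{equation}\label{eq:internal}
P+c(Q-Q')\in\M\qquad\text{for all }Q,Q'\in\M .
\end{equation}
For example, suppose the $a_j$ are required to have supremum norm, or H\"older norm, at most $B$. Then $P$ is internal if each of its $a_j$ is bounded away from zero and has norm less than $B$. Taking $Q=P$ in \eqref{eq:internal} shows that
\begin{equation}\label{eq:ratio}
Q'\le(1+1/c)P\qquad\text{for all }Q'\in\M .
\end{equation}
Section~\ref{sec:rct} treats RCTs without any such bound on likelihood ratios.

\begin{assumption}\label{as:diff}
The estimand is differentiable at $P$. That is, there is $\phi\in\calT$ such that
\[
\tau\{(1+h)P\}-\tau(P)=\langle\phi,h\rangle+o(\|h\|)\qquad\text{as }\|h\|\to0,\ h\in H_P .
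\]
\end{assumption}

The function $\phi=\phi_P$ is the efficient influence function, and $\|\phi\|^2$ is the efficiency bound (van der Vaart, 1998, Theorem 25.20). An estimator $\wh\tau$ is \emph{efficient} at $P$ if
\begin{equation}\label{eq:efficient}
R_n\equiv n^{1/2}\{\wh\tau-\tau(P)\}-n^{-1/2}\sum_{i=1}^n\phi(O_i)=o_p(1).
\end{equation}

The simple estimator is any sequence $S_k$ of possibly randomized statistics, where $S_k$ uses $k$ observations. Let $L_{k,Q}$ be the law of $k^{1/2}\{S_k-\tau(Q)\}$ under $Q$. Let $d(L,L')$ be the supremum of $|Lf-L'f|$ over 1-Lipschitz functions with $|f|\le1$.

\begin{assumption}\label{as:reg}
The simple estimator is regular at $P$. That is, for some law $L_P$ on $\mathbb R$,
\[
\omega_k(P)\equiv\sup_{l\ge k}\ \sup_{h\in H_P,\ \|h\|\le l^{-1/2}}d\big(L_{l,(1+h)P},\,L_P\big)\to0\qquad(k\to\infty).
\]
\end{assumption}

This is H\'ajek's regularity, with the direction of the perturbation allowed to vary with the sample size. The law $L_P$ is unknown. It need not be normal or centered, and it need not have any moments.

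\begin{proposition}\label{pro:reg}
(a) If $P$ is internal and Assumption~\ref{as:diff} holds, every estimator that is efficient at $P$ satisfies Assumption~\ref{as:reg}.

(b) Suppose $S_k$ converges in law uniformly, meaning that $\sup_{P\in\M}d(L_{k,P},L_P)\to0$ for a tight family $\{L_P\}$. Then $\sup_{P\in\M}\omega_k(P)\to0$.
\end{proposition}

The proof is in Supplement S1.

\section{Linearizing the Simple Estimator}\label{sec:simple}

The simple estimator may have no influence function, so we first create one. Choose $\epsilon\in(0,1/4]$ and put
\[
N=\lfloor\epsilon n\rfloor,\qquad m=\lfloor\epsilon^3n\rfloor,\qquad b=\lfloor N^{1/2}\rfloor .
\]
Split the sample into $I_0$ and $I_1$, each of size $N$, and the remainder $I_2$. Write $\PP_2$ for the average over $I_2$. Let $\chi=\tanh$, so that $|\chi|\le1$, $0<\chi'\le1$ and $|\chi''|\le1$.

\emph{Step 1.} Compute $\wt\tau=S_N(I_0)$. With disjoint blocks $B_1,\dots,B_b\subset I_0$ of size $b$, set
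\[
\wh\lambda_0=\frac1b\sum_{j=1}^b\chi\big[b^{1/2}\{S_b(B_j)-\wt\tau\}\big],\qquad
\wh\lambda_1=\frac1b\sum_{j=1}^b\chi'\big[b^{1/2}\{S_b(B_j)-\wt\tau\}\big].
\]
These estimate $\lambda_0=L_P\chi$ and $\lambda_1=L_P\chi'\in(0,1]$.

\emph{Step 2.} Let $t(o_1,\dots,o_m)$ be the average of $\chi[m^{1/2}\{S_m(o_1,\dots,o_m)-\wt\tau\}]$ over the orderings of the arguments and over any randomization in $S_m$. Let $U$ be the average of $t$ over all subsets of $I_2$ of size $m$.

\emph{Step 3.} Let $\wh g(o)$ be the average of $m^{1/2}t(o,A)$ over all subsets $A\subset I_1$ of size $m-1$.

Up to an additive constant, $\wh g$ estimates the linear part of $t$,
\[
g(o)=m^{1/2}\Big\{\int t(o,\cdot)\,dP^{m-1}-\int t\,dP^m\Big\}.
\]
This function depends on $n$ and on $I_0$, and need not converge. We let $\epsilon=\epsilon_n$ decrease slowly, in the sense that
\begin{equation}\label{eq:tuning}
\epsilon_n\to0,\qquad \beta_n\equiv\omega_{\lfloor n^{1/3}\rfloor}(P)+n^{-1/6}=o(\epsilon_n^2).
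\end{equation}

\begin{lemma}\label{lem:linear}
Under Assumption~\ref{as:reg} and \eqref{eq:tuning}, we have $\wh\lambda_1=\lambda_1+o_p(1)$ and
\[
\wt\tau+\frac{U-\wh\lambda_0}{\wh\lambda_1m^{1/2}}-\tau(P)=\frac{\PP_2g}{\wh\lambda_1}+o_p(n^{-1/2}).
\]
Moreover, $Pg=0$, $\|g\|\le1$, $|g|\le2m^{1/2}$ and $\sd(\wh g-g)=o_p(1)$.
\end{lemma}

The next lemma says that $g/\lambda_1$ acts like $\phi$ in every direction in which the model allows $P$ to move.

\begin{lemma}\label{lem:gradient}
Under Assumptions~\ref{as:convex}--\ref{as:reg} and \eqref{eq:tuning}, there is $\eta_n=o_p(1)$ such that, for all large $n$,
\[
|\langle g-\lambda_1\phi,h\rangle|\le2\beta_nm^{-1/2}+\eta_n\|h\|\qquad\text{for all }h\in H_P .
\]
\end{lemma}

Both lemmas are proved in Supplement S2. The two terms in Lemma~\ref{lem:gradient} play different roles. The first is $o(n^{-1/2})$ and will become a bias. The second will only affect a variance, so $\eta_n$ needs no rate.

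\section{Efficient Estimation}\label{sec:eff}

\subsection{Influence functions}

For a function $\ell$ chosen from $I_0\cup I_1$, define
\begin{equation}\label{eq:family}
\wh\tau(\ell)=\wt\tau+\frac1{\wh\lambda_1}\left(\frac{U-\wh\lambda_0}{m^{1/2}}-\PP_2\ell\right).
\end{equation}
By Lemma~\ref{lem:linear}, its influence function is approximately $(g-\ell)/\lambda_1$, provided $P\ell$ is negligible. Since $P$ is unknown, we require this under every law in the model. Put $\|f\|_*=\sup_{Q\in\M}(Qf^2)^{1/2}$, and let
\[
\calN_n=\Big\{\ell:\ \|\ell\|_*<\infty,\ \ \sup_{Q\in\M}|Q\ell|\le(\epsilon/n)^{1/2}\Big\}.
\]
This set of control variates is known. It is also large enough to remove the whole inefficient part of $g$.

\begin{proposition}\label{pro:control}
Suppose $P$ is internal, and Assumptions~\ref{as:convex}--\ref{as:reg} and \eqref{eq:tuning} hold. For all large $n$, there is $\ell\in\calN_n$ with $\|g-\ell-\lambda_1\phi\|\le\eta_n$.
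\end{proposition}

\subsection{Efficient estimator $\wh\tau$}\label{sec:main}

We would like to minimize the variance of $\wh g-\ell$ over $\calN_n$. The sample variance would overfit on so large a set, so we minimize an upper bound. Fix functions $f_1,f_2,\dots$ with $|f_j|\le j$ that are dense in $L_2(P)$ for every $P$. Rational simple functions on a countable generating algebra, suitably listed, will do. Let $\wh{\sd}$ be the sample standard deviation on $I_1$. Choose $(\wh j,\wh a,\wh\ell)$ to minimize, to within $1/n$,
\begin{equation}\label{eq:program}
\wh{\sd}(f_j)+\|\wh g-a-\ell-f_j\|_*\qquad\text{over }j\le\log n,\ a\in\mathbb R,\ \ell\in\calN_n .
\end{equation}
Let $\wh V$ be the value reached. Define $\wh\tau=\wh\tau(\wh\ell)$ and $\wh\sigma=\wh V/\wh\lambda_1$. These are built from the data, $\M$, the simple estimator and $\epsilon$. They do not use $\tau$ or $\phi$.

\begin{theorem}\label{th:main}
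Let $\M$ be convex. At every internal point $P$ where Assumptions~\ref{as:diff} and \ref{as:reg} and condition \eqref{eq:tuning} hold,
\[
n^{1/2}\{\wh\tau-\tau(P)\}=n^{-1/2}\sum_{i=1}^n\phi_P(O_i)+o_p(1),\qquad \wh\sigma=\|\phi_P\|+o_p(1).
\]
Thus $\wh\tau$ is efficient. If $\phi_P\ne0$, the Wald interval with standard error $\wh\sigma n^{-1/2}$ is asymptotically exact.
\end{theorem}

Condition \eqref{eq:tuning} involves $P$. The following corollary removes this dependence in two ways.

\begin{corollary}[Converse to the convolution theorem]\label{cor:main}
Let $\M$ be convex, and let $\M_0$ be the set of internal points at which $\tau$ is differentiable.

(a) Suppose the simple estimator is regular at each $P\in\M_0$. Use a fixed $\epsilon$, and let $R_n$ be as in \eqref{eq:efficient}. Then, for every $P\in\M_0$,
\[
\lim_{\epsilon\to0}\limsup_{n\to\infty}E_P\min(1,|R_n|)=0 .
\]
Further, for every $K<\infty$ and bounded Lipschitz loss $w$, with $G\sim N(0,\|\phi_P\|^2)$,
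\[
\lim_{\epsilon\to0}\limsup_{n\to\infty}\ \sup_{Q}\ \big|E_Q\,w[n^{1/2}\{\wh\tau-\tau(Q)\}]-E\,w(G)\big|=0,
\]
where $Q=(1+h)P$ ranges over $h\in H_P$ with $\|h\|\le Kn^{-1/2}$.

(b) Suppose the simple estimator converges in law uniformly. More generally, suppose there is a sequence $\omega_k\to0$ such that $\omega_k(P)=O(\omega_k)$ for each $P\in\M_0$. Then a single choice of $\epsilon_n$ makes $\wh\tau$ efficient at every $P\in\M_0$.
\end{corollary}

Proposition~\ref{pro:control}, Theorem~\ref{th:main} and Corollary~\ref{cor:main} are proved in Supplement S3.

\begin{remark}[The rate-free property]
The sequence $\omega_k$ may decrease arbitrarily slowly, and it concerns only the simple estimator. Smoothness may well be needed for a simple estimator to exist. The point is that efficiency needs no more. For example, on a H\"older ball of densities, any smoothness that gives a differentiable estimand a uniform root-$n$ limit law also gives it an estimator that is efficient at all internal points.
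\end{remark}

\subsection{Randomized trials and unrestricted models}\label{sec:rct}

In two important cases, \eqref{eq:program} can be replaced by something explicit, and $P$ need not be internal. In an RCT, put
\[
\mu_f(X)=E\{f(O)\mid X,Z=1\}-E\{f(O)\mid X,Z=0\}.
\]

\begin{theorem}\label{th:rct}
Suppose Assumptions~\ref{as:convex}--\ref{as:reg} and \eqref{eq:tuning} hold.

(a) Suppose that, for some $c>0$, $H_P$ contains every $h$ with $Ph=0$ and $|h|\le c$. Then $\wh\tau(0)$ is efficient at $P$.

(b) Suppose all laws in $\M$ have the known assignment probability $p$. Suppose that, for some $c>0$, $H_P$ contains every $h$ with $Ph=0$, $\mu_h=0$ and $|h|\le c$. Let $\wh\mu$ be computed from $I_0\cup I_1$ and satisfy $\|\wh\mu-\mu_{\wh g}\|=o_p(1)$. Then $\wh\tau(\wh\ell)$ with $\wh\ell=\wh\mu(X)\{Z-p(X)\}$ is efficient at $P$.
\end{theorem}

The proof is in Supplement S4. By part (a), subsample averaging alone makes a regular estimator efficient in an unrestricted model.

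Part (b) is the counterpart of Theorem 2 of Tang et al.\ (2025) for an arbitrary estimand and an arbitrary regular estimator. One regresses the pseudo-outcome $\wh g(O)$ on $X$ in each arm, and uses the familiar augmentation term (Robins et al., 1994). The regression needs no rate, although its target may change with $n$. In the model of Section~\ref{sec:trial} with no added restrictions, the condition on $H_P$ holds if $\pr(W=1\mid X,Y_0)\ge2c$. Indeed, $\mu_h=0$ preserves $p$, and the perturbed $a_3$ is at least $a_3-2c(a_2+a_3)\ge0$.

\subsection{Discussions on the assumptions}

The difference between the two parts of Corollary~\ref{cor:main} is real: a bound can be approachable without being attainable. Convexity also matters, and it is not enough that each nuisance function ranges over a convex class.

\begin{proposition}\label{pro:counter}
Let $X$ be uniform on $[0,1]$.

(a) Let $q(x)=\pr(W=1\mid X=x)$ and $\tau=E\{q(X)^2\}$. There is a convex RCT model in which Assumptions~\ref{as:diff} and \ref{as:reg} hold at every law, for one simple estimator, but no estimator is efficient at all internal points.

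(b) Let $Z$ and $Y$ be binary and independent given $X$, with unknown success probabilities $p(x),\mu(x)\in[1/4,3/4]$. Let $\tau=E(ZY)$. The sample mean of $ZY$ converges in law uniformly, but no estimator is efficient at all laws with $p,\mu\in[1/3,2/3]$.
\end{proposition}

The proof, in Supplement S5, combines a category argument with random perturbations of the type used by Bickel and Ritov (1988) and Robins and Ritov (1997).

\section{Discussion}\label{sec:disc}

The passage from a simple to an efficient estimator of the CGCE does not depend on estimating equations or on asymptotic linearity. At internal points of a convex model, the efficiency bound of any differentiable estimand is sharp as soon as a regular estimator exists. Read in the other direction, a proof that efficiency is impossible at these points also rules out every estimator with a uniform root-$n$ limit law.

The results have limits. Apart from Theorem~\ref{th:rct}, we prove nothing at points that are not internal. Assumptions~\ref{as:diff} and \ref{as:reg} are uniform over directions, which is more than their pathwise versions require. By Proposition~\ref{pro:counter}(b), the theorem does not extend to all observational models specified through separate classes of nuisance functions.

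Our results are also purely asymptotic. The averages in Steps 2 and 3 can be taken over $n^2$ random subsets, which adds a negligible error. The cost of \eqref{eq:program} depends on $\M$, and we make no general claim about it. The choice of $\epsilon$ in finite samples remains to be studied.

\section*{Supplement}

Below, $C$ denotes constants that may depend on $P$. We often use that, for $Q=(1+h)P$,
\begin{equation}\label{eq:chi}
E_P\{(dQ^k/dP^k)^2\}=(1+\|h\|^2)^k\le\exp(k\|h\|^2).
\end{equation}

\subsection*{S1\quad Proof of Proposition~\ref{pro:reg}}

(a) Let $Q_n=(1+h_n)P\in\M$ with $\|h_n\|=O(n^{-1/2})$. By \eqref{eq:ratio}, the $h_n$ are uniformly bounded. Hence $Q_n\phi^2\to P\phi^2$, and Lindeberg's condition holds for $\phi$ under $Q_n$. Assumption~\ref{as:diff} gives $\tau(Q_n)-\tau(P)=Q_n\phi+o(n^{-1/2})$. Therefore, under $Q_n$,
\begin{equation}\label{eq:clt}
n^{-1/2}\sum_{i=1}^n\phi(O_i)-n^{1/2}\{\tau(Q_n)-\tau(P)\}\to N(0,\|\phi\|^2)
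\end{equation}
in distribution. By \eqref{eq:chi} and the Cauchy--Schwarz inequality, $R_n=o_p(1)$ also under $Q_n$. As the sequence $Q_n$ was arbitrary, (a) follows.

(b) Put $\gamma_k=\sup_Pd(L_{k,P},L_P)$. By tightness, there is $K$ such that $L_{l,P}([-K,K])\ge19/20$ for all $P$ and all large $l$. Let $Q=(1+h)P\in\M$ with $\|h\|\le l^{-1/2}$. By \eqref{eq:chi}, the event $l^{1/2}|S_l-\tau(P)|>K$ has $Q$-probability at most $(e/20)^{1/2}<1/2$. So, with positive $Q$-probability, $S_l$ is within $Kl^{-1/2}$ of both $\tau(P)$ and $\tau(Q)$. This gives $|\tau(Q)-\tau(P)|\le2Kl^{-1/2}$.

Now compare $P$ and $Q$ at sample size $k=\lfloor l^{1/2}\rfloor$. Using \eqref{eq:chi} again,
\[
d(L_{l,Q},L_P)\le\gamma_l+2\gamma_k+d(L_{k,Q},L_{k,P})
\le\gamma_l+2\gamma_k+(e^{k/l}-1)^{1/2}+2K(k/l)^{1/2}.
\]
The right side does not depend on $P$ or $Q$, and tends to zero. \qed

\subsection*{S2\quad Proofs of Lemmas~\ref{lem:linear} and \ref{lem:gradient}}

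Write $\beta=\beta_n$. Condition \eqref{eq:tuning} implies $\epsilon\ge n^{-1/12}$ for large $n$. Hence $b,m,N\ge n^{1/3}$ and $N^{-1/4}\le\beta\le1$ for large $n$. Define
\[
s=m^{1/2}\{\tau(P)-\wt\tau\},\qquad \Lambda(u)=\int\chi(x+u)\,dL_P(x).
\]
Then $s=O_p\{(m/N)^{1/2}\}=O_p(\epsilon)$. Also $\Lambda(0)=\lambda_0$, $\Lambda'(0)=\lambda_1$ and $|\Lambda''|\le1$. Expectations of $t$ below are conditional on $I_0$. Every shift of $\chi$ is 1-Lipschitz and bounded by one. So, for $Q=(1+h)P\in\M$ with $\|h\|\le m^{-1/2}$, Assumption~\ref{as:reg} gives
\begin{equation}\label{eq:mean}
\big|E_Qt-\Lambda[s+m^{1/2}\{\tau(Q)-\tau(P)\}]\big|\le\beta .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:linear}]
Replacing $\wt\tau$ by $\tau(P)$ changes $\wh\lambda_0$ and $\wh\lambda_1$ by at most $b^{1/2}|\wt\tau-\tau(P)|=O_p(N^{-1/4})$. After this replacement, each is an average of $b$ independent bounded variables whose mean is within $\beta$ of its target. Thus $\wh\lambda_j-\lambda_j=O_p(\beta)$ for $j=0,1$. By \eqref{eq:mean} with $Q=P$,
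\begin{equation}\label{eq:center}
E_Pt-\wh\lambda_0-\wh\lambda_1s=O_p(\beta+s^2)=O_p(\epsilon^2).
\end{equation}

Write the Hoeffding decomposition of the symmetric kernel $t$ as
\[
t=E_Pt+\sum_{k=1}^m\ \sum_{A\subset\{1,\dots,m\},\,|A|=k}t_k(O_A),
\]
where $t_k$ integrates to zero in each argument. Put $v_k=\binom mkE(t_k^2)$. The terms are orthogonal, so $\sum_kv_k\le1$. We have $g=m^{1/2}t_1$, which gives $Pg=0$, $\|g\|^2=v_1\le1$ and $|g|\le2m^{1/2}$.

With $n_2=n-2N$,
\[
U-E_Pt=\sum_{k=1}^m\binom mk\binom{n_2}k^{-1}\sum_{A\subset I_2,\,|A|=k}t_k(O_A).
\]
The first term is $m^{1/2}\PP_2g$. The $k$th term has variance $v_k\binom mk/\binom{n_2}k\le v_k(m/n_2)^k$. Hence
\begin{equation}\label{eq:ustat}
U-E_Pt=m^{1/2}\PP_2g+O_p(\epsilon^3).
\end{equation}
The left side of the expansion in the lemma equals $(U-\wh\lambda_0-\wh\lambda_1s)/(\wh\lambda_1m^{1/2})$. By \eqref{eq:center} and \eqref{eq:ustat}, this is $\PP_2g/\wh\lambda_1+O_p(\epsilon^2m^{-1/2})$. The remainder is $O_p\{(\epsilon/n)^{1/2}\}$.

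Finally, insert the decomposition in $\wh g$. The terms that do not involve $o$ add up to $P\wh g$, and the others give
\[
\wh g(o)-P\wh g-g(o)=m^{1/2}\sum_{k=2}^m\binom{m-1}{k-1}\binom N{k-1}^{-1}\sum_{A\subset I_1,\,|A|=k-1}t_k(o,O_A).
\]
By orthogonality and the identity $m\binom{m-1}{k-1}=k\binom mk$,
\[
E\{\sd^2(\wh g-g)\mid I_0\}=\sum_{k=2}^mkv_k\binom{m-1}{k-1}\Big/\binom N{k-1}
\le\sum_{k=2}^mkv_k(m/N)^{k-1}\le2m/N,
\]
where the last step holds once $m/N\le1/2$. This tends to zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gradient}]
First let $h\in H_P$ satisfy $\|h\|\le(\beta/m)^{1/2}$. Put $Q=(1+h)P$, $\Delta=\tau(Q)-\tau(P)$ and $u=m\|h\|^2\le1$. We compute $E_Qt-E_Pt$ in two ways.

The variable $\prod_{i\le m}\{1+h(O_i)\}-1-\sum_{i\le m}h(O_i)$ has second moment $(1+u/m)^m-1-u\le u^2$ under $P$. Since $|t|\le1$,
\[
|E_Qt-E_Pt-m^{1/2}\langle g,h\rangle|\le m\|h\|^2 .
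\]
On the other hand, \eqref{eq:mean} and $|\Lambda''|\le1$ give
\[
|E_Qt-E_Pt-\lambda_1m^{1/2}\Delta|\le2\beta+(|s|+m^{1/2}|\Delta|)\,m^{1/2}|\Delta| .
\]
By Assumption~\ref{as:diff}, $|\Delta-\langle\phi,h\rangle|\le\rho_n\|h\|$ for a sequence $\rho_n\to0$ that does not depend on $h$. In particular, $|\Delta|\le C\|h\|$. Combining these bounds and dividing by $m^{1/2}$,
\begin{equation}\label{eq:local}
|\langle g-\lambda_1\phi,h\rangle|\le2\beta m^{-1/2}+C(\beta^{1/2}+|s|+\rho_n)\|h\| .
\end{equation}

Now let $h\in H_P$ have larger norm. By convexity, $(\beta/m)^{1/2}h/\|h\|$ is in $H_P$. Apply \eqref{eq:local} to it and rescale. The first term on the right becomes $2\beta^{1/2}\|h\|$. The lemma follows with $\eta_n=2\beta^{1/2}+C(\beta^{1/2}+|s|+\rho_n)$.
\end{proof}

\subsection*{S3\quad Proofs of Proposition~\ref{pro:control}, Theorem~\ref{th:main} and Corollary~\ref{cor:main}}

We first record a criterion for efficiency.

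\begin{lemma}\label{lem:criterion}
Suppose Assumptions~\ref{as:diff} and \ref{as:reg} and \eqref{eq:tuning} hold. Let $\wh\ell$ depend only on $I_0\cup I_1$, with $P\wh\ell=o_p(n^{-1/2})$ and $\sd(g-\wh\ell-\lambda_1\phi)=o_p(1)$. Then $\wh\tau(\wh\ell)$ is efficient at $P$.
\end{lemma}

\begin{proof}
Given $I_0\cup I_1$, the variable $n^{1/2}\PP_2(g-\wh\ell-\lambda_1\phi)$ has mean $o_p(1)$ and variance $o_p(1)$. By \eqref{eq:family} and Lemma~\ref{lem:linear}, $n^{1/2}\{\wh\tau(\wh\ell)-\tau(P)\}=n^{1/2}\PP_2\phi+o_p(1)$. The difference between $n^{1/2}\PP_2\phi$ and $n^{-1/2}\sum_{i=1}^n\phi(O_i)$ has mean zero and variance $O(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pro:control}]
Put $r=g-\lambda_1\phi$ and $\mathcal K=\{d(Q-Q')/dP:Q,Q'\in\M\}$. By \eqref{eq:ratio} and convexity, $\mathcal K$ is a convex symmetric set of mean-zero functions in $L_2(P)$. By \eqref{eq:internal}, $c\mathcal K\subset H_P$. So Lemma~\ref{lem:gradient} gives
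\[
\langle r,k\rangle-\eta_n\|k\|\le\alpha_n\equiv2\beta/(cm^{1/2})\qquad\text{for all }k\in\mathcal K .
\]
Let $\mathcal B=\{v:Pv=0,\ \|v\|\le\eta_n\}$. The left side equals $\min_{v\in\mathcal B}\langle r-v,k\rangle$. The set $\mathcal B$ is convex and weakly compact, and $\langle r-v,k\rangle$ is affine and weakly continuous in each argument. By the minimax theorem (Sion, 1958),
\[
\min_{v\in\mathcal B}\sup_{k\in\mathcal K}\langle r-v,k\rangle=\sup_{k\in\mathcal K}\min_{v\in\mathcal B}\langle r-v,k\rangle\le\alpha_n .
\]
Let $v$ be a minimizer, and put $\ell=r-v$. Then $P\ell=0$, and the symmetry of $\mathcal K$ gives $|Q\ell|\le\alpha_n$ for every $Q\in\M$. By \eqref{eq:tuning}, $\alpha_n=o\{(\epsilon/n)^{1/2}\}$. By \eqref{eq:ratio}, $\|\ell\|_*<\infty$. Hence $\ell\in\calN_n$ for large $n$, and $\|g-\ell-\lambda_1\phi\|=\|v\|\le\eta_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
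By \eqref{eq:ratio}, $\|f\|\le\|f\|_*\le C\|f\|$ for all $f$. In particular, $\calN_n$ is separable in $\|\cdot\|_*$. The search in \eqref{eq:program} can thus be confined to a countable dense set, which makes the selection measurable. Chebyshev's inequality and a union bound give $\max_{j\le\log n}|\wh{\sd}(f_j)-\sd(f_j)|=o_p(1)$.

Fix $j$, and evaluate \eqref{eq:program} at $a=P\wh g$ and at the $\ell$ of Proposition~\ref{pro:control}. With Lemma~\ref{lem:linear}, this gives
\[
\wh V\le\sd(f_j)+C\|f_j-\lambda_1\phi\|+o_p(1).
\]
Since the $f_j$ are dense, $\wh V\le\lambda_1\|\phi\|+o_p(1)$. Put $f=g-\wh\ell+P\wh\ell$. The triangle inequality gives
\begin{equation}\label{eq:upper}
\|f\|\le\sd(f_{\wh j})+\|\wh g-\wh a-\wh\ell-f_{\wh j}\|_*+\sd(\wh g-g)
\le\wh V+o_p(1)\le\lambda_1\|\phi\|+o_p(1).
\end{equation}

Next fix $h\in H_P$, and let $Q=(1+h)P$. Then
\[
\langle f-\lambda_1\phi,h\rangle=\langle g-\lambda_1\phi,h\rangle-(Q\wh\ell-P\wh\ell)=o_p(1),
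\]
by Lemma~\ref{lem:gradient} and because $\wh\ell\in\calN_n$. Since $\|f\|=O_p(1)$, this extends to every fixed element of $\calT$. Taking that element to be $\phi$ gives $\langle f,\phi\rangle=\lambda_1\|\phi\|^2+o_p(1)$. Together with \eqref{eq:upper},
\[
\|f-\lambda_1\phi\|^2=\|f\|^2-\lambda_1^2\|\phi\|^2+o_p(1)\le o_p(1).
\]
Also $|P\wh\ell|\le(\epsilon/n)^{1/2}$, so Lemma~\ref{lem:criterion} proves efficiency. Finally, $\|f\|=\lambda_1\|\phi\|+o_p(1)$, and \eqref{eq:upper} shows that $\wh V$ has the same limit. This proves the claim about $\wh\sigma$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(a) Suppose the first limit fails at some $P\in\M_0$. Then there are $\delta>0$ and $\epsilon^{(j)}\to0$ such that, for each $j$, $E_P\min(1,|R_n|)>\delta$ for infinitely many $n$ when $\epsilon=\epsilon^{(j)}$. Pick such sample sizes $n_1<n_2<\cdots$ with $\beta_{n_j}\le(\epsilon^{(j)})^3$. Put $\epsilon_n=\epsilon^{(j)}$ for $n_j\le n<n_{j+1}$. Since $\beta_n$ is nonincreasing, \eqref{eq:tuning} holds, and Theorem~\ref{th:main} is contradicted.

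For $\|h\|\le Kn^{-1/2}$, \eqref{eq:chi} gives $E_Q\min(1,|R_n|)\le\{e^{K^2}E_P\min(1,|R_n|)\}^{1/2}$. The second limit follows from this and \eqref{eq:clt}.

(b) By Proposition~\ref{pro:reg}(b), it suffices to treat the more general hypothesis. The choice $\epsilon_n=\min\{1/4,(\omega_{\lfloor n^{1/3}\rfloor}+n^{-1/6})^{1/3}\}$ satisfies \eqref{eq:tuning} at every $P\in\M_0$.
\end{proof}

\subsection*{S4\quad Proof of Theorem~\ref{th:rct}}

In case (a), let $\Pi f=f-Pf$. In case (b), let $\Pi f=f-Pf-\mu_f(X)\{Z-p(X)\}$, the orthogonal projection onto $\{h:Ph=0,\ \mu_h=0\}$. In both cases, $\sup|\Pi f|\le4\sup|f|$ and the range of $\Pi$ contains $H_P$. In (b), the latter holds because every law in $\M$ has assignment probability $p$. Hence $\Pi\phi=\phi$.

Truncate $\phi$ at $\pm m^{1/2}$, apply $\Pi$, and call the result $\phi_m$. Then $\|\phi_m-\phi\|\to0$. Put
\[
r=g-\lambda_1\phi,\qquad r'=\Pi g-\lambda_1\phi_m,\qquad h=(\beta/m)^{1/2}r' .
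\]
We have $\|r'\|\le C$, and $|h|\le12\beta^{1/2}\le c$ for large $n$. As $h$ is in the range of $\Pi$, it belongs to $H_P$. Lemma~\ref{lem:gradient} gives
\[
|\langle r,r'\rangle|\le2\beta^{1/2}+\eta_n\|r'\|=o_p(1).
\]
But $\langle r,r'\rangle=\langle\Pi r,r'\rangle=\|\Pi r\|^2+o(1)$. Therefore $\|\Pi g-\lambda_1\phi\|=o_p(1)$.

In case (a), $\Pi g=g$, and Lemma~\ref{lem:criterion} applies with $\wh\ell=0$. In case (b), $P\wh\ell=0$ and
\[
\|g-\wh\ell-\Pi g\|=\|(\mu_g-\wh\mu)(X)\{Z-p(X)\}\|\le\sd(g-\wh g)+\|\mu_{\wh g}-\wh\mu\|=o_p(1).
\]
Lemma~\ref{lem:criterion} applies again. \qed

\subsection*{S5\quad Proof of Proposition~\ref{pro:counter}}

Both examples use the following lemma.

\begin{lemma}\label{lem:baire}
Let $\mathcal S$ be a complete metric space of laws, with bounded mean-zero functions $\phi_P$. Suppose $P$ (in total variation), $\tau(P)$ and $\phi_P$ (in supremum norm) are continuous on $\mathcal S$. Suppose that for each $P$ in a dense subset and each ball around $P$, there are priors on that ball, indexed by a subsequence of $n$, such that:

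(i) the prior mixtures of $Q^n$ are contiguous to $P^n$;

(ii) on the support, $\tau(Q)-\tau(P)-Q\phi_P=n^{-1/2}$ and $|\phi_Q-\phi_P|\le Cn^{-1/4}$.

\noindent Then no estimator satisfies \eqref{eq:efficient} at every point of $\mathcal S$.
\end{lemma}

\begin{proof}
Suppose one does. Write $R_n(Q)$ for its remainder \eqref{eq:efficient} at $Q$, and $e_n(Q)=E_Q\min\{1,|R_n(Q)|\}$. Each $e_n$ is continuous. So the sets $\{Q:e_n(Q)\le1/2\text{ for all }n\ge n_0\}$ are closed, and they cover $\mathcal S$. By Baire's theorem, one of them contains a ball around some $P$ in the dense subset.

Draw $Q$ from the prior on this ball, and draw the data from $Q$. By (i), $R_n(P)\to0$ in probability. By (ii), given $Q$, the difference $R_n(P)-R_n(Q)$ has mean one and variance $O(n^{-1/2})$. Hence the prior average of $e_n(Q)$ tends to one, a contradiction.
\end{proof}

\emph{Part (a): the model.} Let $p\equiv1/2$ and let the outcomes be constant. Write $q=1/2+\sum_{j\ge0}d_j$. Here $d_0$ is constant and, for $j\ge1$, $d_j$ is a combination of the $2^{j-1}$ Haar functions supported on dyadic intervals of length $2^{1-j}$. The model requires
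\[
2^{j/4}\sup|d_j|\to0,\qquad [q]\equiv\sup_j2^{j/4}\sup|d_j|\le1/30 .
\]
It is convex, it has $q\in[1/4,3/4]$, and every law with $[q]<1/30$ is internal. Changing $q$ to $q+\Delta$ corresponds to $h=Z(T-q)\Delta/\{q(1-q)\}$, whose norm is comparable to $\|\Delta\|$. The admissible $\Delta$ span a dense subspace of $L_2[0,1]$. Hence Assumption~\ref{as:diff} holds with $\phi=4Zq(X)\{T-q(X)\}$ and remainder $\int\Delta^2$.

\emph{A regular estimator.} Draw $M$ from the Poisson law with mean $n/2$, and keep the first $M$ observations. The event $M>n$ is negligible. Divide $[0,1]$ into $n$ equal bins, and let $N_i$ count the kept observations in bin $i$ that have $T=1$. Let $\bar q$ be the function equal to the average $\bar q_i$ of $q$ on each bin. The $N_i$ are independent Poisson variables with means $\bar q_i/4$. So
\[
S_n=\frac{16}n\sum_{i=1}^nN_i(N_i-1)
\]
has mean $\tau-\|q-\bar q\|^2$ and variance $n^{-1}\int(16\bar q^3+32\bar q^2)$. As $d_j$ has at most $2^j$ jumps,
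\[
\|q-\bar q\|\le C\sum_j\sup|d_j|\,\min\{1,(2^j/n)^{1/2}\}=o(n^{-1/4}).
\]
The same bound holds after perturbing $q$ by $O(n^{-1/2})$ in $L_2$. Lyapunov's theorem now gives Assumption~\ref{as:reg}, with $L_P=N\{0,\int(16q^3+32q^2)\}$.

\emph{No efficient estimator.} Let $\mathcal S$ be the part of the model with $[q]\le1/60$. It is complete under the norm $\sup_j2^{j/4}\sup|d_j|$. Fix $q$ with $[q]<1/60$ and a large integer $K$. For $k=2^{j-1}$ and $n=Kk$, let
\[
\Delta=n^{-1/4}\sum_{i=1}^k\xi_i\psi_i,
\]
where the $\psi_i$ are the Haar functions of level $j$, with values $\pm1$ on their supports, and the $\xi_i$ are independent random signs. This perturbation has norm $(2/K)^{1/4}$, so it stays in any given ball if $K$ is large. Condition (ii) holds because $\int\Delta^2=n^{-1/2}$.

For independent sign vectors $\xi,\xi'$, we have $\langle h_\xi,h_{\xi'}\rangle=\sum_i\xi_i\xi_i'w_i$ with $0\le w_i\le3n^{-1/2}/k$. The likelihood ratio of the mixture therefore has second moment
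\[
E\Big(1+\sum_i\xi_i\xi_i'w_i\Big)^n\le\exp\Big(\frac{n^2}2\sum_iw_i^2\Big)\le e^{9K/2}.
\]
This gives (i), and Lemma~\ref{lem:baire} applies.

\emph{Part (b).} Uniform convergence in law follows from the Berry--Esseen theorem. The efficient influence function is
\[
\phi=\mu(X)\{Z-p(X)\}+p(X)\{Y-\mu(X)\}.
\]
Indeed, it is a sum of scores for $p$ and $\mu$, and changing these by $\Delta_p$ and $\Delta_\mu$ gives $\tau(Q)-\tau(P)-Q\phi_P=\int\Delta_p\Delta_\mu$.

Let $\mathcal S$ consist of the pairs $(p,\mu)$ with values in $[1/3,2/3]$, under the supremum norm. The pairs bounded away from the endpoints are dense. Fix one, and divide $[0,1]$ into $n^3$ equal cells. On each cell let $\Delta_p=\Delta_\mu=\pm n^{-1/4}$, with independent random signs across cells. Then (ii) holds.

With probability at least $1-1/n$, no two observations share a cell. On that event, the mixture agrees with the $n$-fold product of the law with conditional probabilities
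\[
P(z,y\mid x)+(2z-1)(2y-1)n^{-1/2}.
\]
This product is contiguous to $P^n$ by \eqref{eq:chi}. So (i) holds, and Lemma~\ref{lem:baire} applies. \qed

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt\parsep=0pt}
\item Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. \emph{Econometrica} 74, 235--267.
\item Balakrishnan, S., Kennedy, E. H. and Wasserman, L. (2023). The fundamental limits of structure-agnostic functional estimation. arXiv:2305.04116.
\item Berrett, T. B., Samworth, R. J. and Yuan, M. (2019). Efficient multivariate entropy estimation via $k$-nearest neighbour distances. \emph{Ann. Statist.} 47, 288--318.
\item Bickel, P. J. (1982). On adaptive estimation. \emph{Ann. Statist.} 10, 647--671.
\item Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a A} 50, 381--393.
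\item Carone, M., Luedtke, A. R. and van der Laan, M. J. (2019). Toward computerized efficient estimation in infinite-dimensional models. \emph{J. Amer. Statist. Assoc.} 114, 1174--1190.
\item Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} 21, C1--C68.
\item Donoho, D. L. (1994). Statistical estimation and optimal recovery. \emph{Ann. Statist.} 22, 238--270.
\item Friedman, J. H. and Hall, P. (2007). On bagging and nonlinear estimation. \emph{J. Statist. Plann. Inference} 137, 669--683.
\item Gu, Y. (2026). Optimal use of a black-box learner in semiparametric estimation. arXiv:2607.21541.
\item Gu, Y., Yin, Q., Cai, T. and Fan, J. (2026). Optimally taming biases in black-box models for efficient semiparametric estimation. arXiv:2606.06368.
\item H\'ajek, J. (1970). A characterization of limiting distributions of regular estimates. \emph{Z. Wahrsch. Verw. Gebiete} 14, 323--330.
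\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \emph{Ann. Math. Statist.} 19, 293--325.
\item Imbens, G. W. and Angrist, J. D. (1994). Identification and estimation of local average treatment effects. \emph{Econometrica} 62, 467--475.
\item Jin, J. and Syrgkanis, V. (2025). Sharp structure-agnostic lower bounds for general linear functional estimation. arXiv:2512.17341.
\item Klaassen, C. A. J. (1987). Consistent estimation of the influence function of locally asymptotically linear estimators. \emph{Ann. Statist.} 15, 1548--1562.
\item Lin, Z., Ding, P. and Han, F. (2023). Estimation based on nearest neighbor matching: from density ratio to average treatment effect. \emph{Econometrica} 91, 2187--2217.
\item Politis, D. N. and Romano, J. P. (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Ann. Statist.} 22, 2031--2050.
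\item Ritov, Y. and Bickel, P. J. (1990). Achieving information bounds in non and semiparametric models. \emph{Ann. Statist.} 18, 925--938.
\item Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. \emph{Stat. Med.} 16, 285--319.
\item Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. \emph{J. Amer. Statist. Assoc.} 89, 846--866.
\item Schick, A. (1986). On asymptotically efficient estimation in semiparametric models. \emph{Ann. Statist.} 14, 1139--1151.
\item Sion, M. (1958). On general minimax theorems. \emph{Pacific J. Math.} 8, 171--176.
\item Tang, Y., Ma, Y. and Zhao, J. (2025). Complier general causal effect in randomized controlled trials with one-sided noncompliance. arXiv:2510.14142.
\item van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
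\item Ying, A. (2024). A geometric perspective on double robustness by semiparametric theory and information geometry. arXiv:2404.13960.
\end{list}}

\end{document}
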